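# A short proof and a correction of a calmness criterion for relaxed pessimistic solutions to polyhedral MPECs

Claude

*Autonomous unpublished manuscript*

Červinka, Matonoha and Outrata gave a subdifferential criterion for calmness of the pessimistic value function at a relaxed pessimistic solution. It concerns MPECs governed by a monotone affine variational inequality over a compact polyhedron, and it leaves the regularity of the objective unspecified. For locally Lipschitz objectives, we give an elementary proof of their theorem as printed and show that its subdifferential condition is superfluous. For merely continuous objectives, we show that the printed statement is false, and that it holds with the upper Fréchet subdifferential in place of the lower limiting one. The proof of this corrected statement is a single maximization with a radial barrier.

**Keywords:** MPEC; pessimistic solution; value function; calmness; upper subdifferential

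## 1. Introduction

In a *mathematical program with equilibrium constraints* (MPEC), a Leader chooses a strategy $x$ and the Followers respond with an equilibrium $y$. The problem has the form

$$
\underset{x}{\text{minimize}}\ \ f(x,y)\qquad\text{subject to}\quad y\in S(x),\quad x\in\omega, \tag{1}
$$

with an objective $f[\mathbb R^n\times\mathbb R^m\to\mathbb R]$, a solution map $S[\mathbb R^n\rightrightarrows\mathbb R^m]$ and a closed set $\omega$. A Leader who expects the worst response minimizes the *pessimistic value function*

$$
\vartheta(x):=\sup_{y\in S(x)}f(x,y).
$$

This function need not attain its infimum, which has led to approximate solution concepts such as those of Loridan and Morgan [7]. Červinka, Matonoha and Outrata [1] work with *relaxed pessimistic solutions*, whose first components $\hat x$ are local minimizers of the largest lower semicontinuous minorant $\hat\vartheta$ of $\vartheta$. The Leader may have to move away from $\hat x$, and so one asks whether there is $L\ge0$ such that

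$$
|\vartheta(x)-\hat\vartheta(\hat x)|\le L\|x-\hat x\|\quad\text{whenever }(x,\vartheta(x))\text{ is close to }(\hat x,\hat\vartheta(\hat x)). \tag{2}
$$

The main theorem of [1], Theorem 11, gives a sufficient condition for (2) for a class of polyhedral maps $S$. The only proof known to us is the original one. It restates the question as an error bound for an auxiliary marginal function and then applies three results of variational analysis: the error bound criterion of Ioffe and Outrata [5, Theorem 2.1], a subdifferential estimate for marginal functions [9, Theorem 7], and a relation between normals to graphs and epigraphs [8, Theorem 1.80].

Our aim is a proof that needs none of these. Some care with the statement is required, because [1, Theorem 11] does not specify the regularity of $f$, although the analysis preceding it uses continuity. We treat both natural readings.

- If $f$ is locally Lipschitz, in particular continuously differentiable, we prove the theorem as printed, without using its subdifferential condition.
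- If $f$ is only continuous, the printed theorem is false, owing to a sign lost in its proof. We prove the corrected statement, in which upper subgradients replace lower ones.

Both tools that we use are classical. The first is the Lipschitz behaviour of sections of a polyhedron, due to Hoffman [4] and Walkup and Wets [11], which we reprove by Fourier–Motzkin elimination. Transferring such estimates to value functions is standard, see e.g. [6,10]. The second is comparison with a radial barrier, familiar from the proof of the subgradient criterion for Lipschitz continuity in [2, Section 1.7]; for that criterion see also [3]. What we add is the observation that the barrier touches the function at a nearest point of a level set, and with a radial gradient. These are exactly the points and vectors that the criterion tests.

Section 2 contains the theorem and its proof, and Section 3 shows why the correction is needed. The appendix gives a direct proof of the other theorem of [1].

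We write $\operatorname{Gph}$, $\operatorname{epi}$ and $\operatorname{hypo}$ for the graph, epigraph and hypograph, and $\|\cdot\|$ for the Euclidean norm. The *Fréchet normal cone* $\hat N_A(\bar z)$ consists of the vectors $v$ with $\langle v,z-\bar z\rangle\le o(\|z-\bar z\|)$ for $z\in A$. The *limiting normal cone* $N_A(\bar z)$ consists of the limits of Fréchet normals at points of $A$ tending to $\bar z$. For a function $\varphi$ finite at $\bar x$, the (lower) *limiting* and the *upper Fréchet subdifferentials* are

$$
\partial\varphi(\bar x)=\{v\mid (v,-1)\in N_{\operatorname{epi}\varphi}(\bar x,\varphi(\bar x))\},\qquad
\hat\partial^+\varphi(\bar x)=\{v\mid (-v,1)\in \hat N_{\operatorname{hypo}\varphi}(\bar x,\varphi(\bar x))\}.
$$

Directly from the definition, $v\in\hat\partial^+\varphi(\bar x)$ whenever $\varphi(x)-\varphi(\bar x)\le\langle v,x-\bar x\rangle+o(\|x-\bar x\|)$.

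## 2. Problem analysis

We work in the setting of [1, Theorem 11].

**Assumption 1** *The objective $f$ is continuous, $\omega=\mathbb R^n$, and*

$$
S(x)=\{y\mid 0\in F(x,y)+N_C(y)\}, \tag{3}
$$

*where $C$ is a non-empty compact convex polyhedron, $F$ is affine and each $F(x,\cdot)$ is monotone.*

The values of $S$ are then non-empty subsets of $C$, and $\operatorname{Gph}S$ is a finite union of convex polyhedra (take one for each set of active constraints of $C$). Fix any decomposition $\operatorname{Gph}S=\Xi_1\cup\dots\cup\Xi_k$ into non-empty convex polyhedra. Let $\Omega_i$ be the projection of $\Xi_i$ onto $\mathbb R^n$, and put

$$
\vartheta_i(x):=\max\{f(x,y)\mid (x,y)\in\Xi_i\},\qquad I(x):=\{i\mid x\in\Omega_i\}.
$$

As in [1], $\vartheta_i=-\infty$ outside $\Omega_i$. We have $\vartheta(x)=\max_{i\in I(x)}\vartheta_i(x)$.

The next lemma is well known. Its continuity assertion is also needed in [1], where it is taken from the literature.

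**Lemma 2** *Under Assumption 1, each $\Omega_i$ is closed and $\vartheta_i$ is continuous relative to $\Omega_i$. If $f$ is locally Lipschitz, then so is $\vartheta_i$, relative to $\Omega_i$.*

*Proof* We claim that $\Omega_i$ is a polyhedron and that there is a constant $\kappa$ with the following property. For all $(x,y)\in\Xi_i$ and $x'\in\Omega_i$, there is $y'$ such that

$$
(x',y')\in\Xi_i,\qquad \|(x',y')-(x,y)\|\le\kappa\|x'-x\|. \tag{4}
$$

It suffices to treat $m=1$, since we can project out the coordinates of $y$ one at a time and multiply the constants. Solving the inequalities defining $\Xi_i$ for $y$ gives

$$
\Xi_i=\{(x,y)\mid x\in P,\ p(x)\le y\le q(x)\}.
$$

Here $P$ is a polyhedron, $p$ is a maximum and $q$ is a minimum of finitely many affine functions. Both families are non-empty because $y$ is bounded on $\Xi_i$. Hence $\Omega_i=\{x\in P\mid p(x)\le q(x)\}$ is a polyhedron. If $\ell$ is a Lipschitz constant of $p$ and $q$, the point $y'$ of $[p(x'),q(x')]$ nearest to $y$ satisfies $|y'-y|\le\ell\|x'-x\|$. This proves the claim.

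Now let $x,x'\in\Omega_i$ lie in a closed ball $B$. Choose $y$ attaining $\vartheta_i(x)$, and $y'$ as in (4). Then

$$
\vartheta_i(x)-\vartheta_i(x')\le f(x,y)-f(x',y').
$$

On $B\times C$ the function $f$ is uniformly continuous, and it is Lipschitz if it is locally Lipschitz. Since $x$ and $x'$ can be interchanged, both assertions follow. ∎

**Definition 3** ([1, Definition 5] with $\omega=\mathbb R^n$) *A pair $(\hat x,\hat y)$ is a* relaxed pessimistic solution *to (1) if it is the limit of pairs $(x_j,y_j)\in\operatorname{Gph}S$ with $f(x_j,y_j)=\vartheta(x_j)\to\inf_{\mathcal O}\vartheta$, for some neighbourhood $\mathcal O$ of $\hat x$.*

Fix such a solution and put $a:=\hat\vartheta(\hat x)$. This number is finite, as $\vartheta$ is locally bounded, and it equals $\inf_{\mathcal O}\vartheta$. Thus

$$
\vartheta(x)\ge a\quad\text{for all }x\text{ close to }\hat x. \tag{5}
$$

Let $I_0(\hat x):=\{i\in I(\hat x)\mid\vartheta_i(\hat x)=a\}$. For $i\in I_0(\hat x)$, the function $\vartheta_i$ is *calm from above* at $\hat x$ if, for some $L_i\ge0$,

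$$
\vartheta_i(x)\le a+L_i\|x-\hat x\|\quad\text{for all }x\in\Omega_i\text{ close to }\hat x. \tag{6}
$$

For $u>a$, let $g(u)$ be the distance from $\hat x$ to the level set $\vartheta_i^{-1}(u)$, and let $\mathcal M(u)$ be the set of points of $\vartheta_i^{-1}(u)$ at that distance. Put $g(u)=0$ for $u\le a$. Given a subdifferential $\mathcal D$, consider the condition

$$
0\notin\operatorname*{Lim\,sup}_{\substack{u\to a,\ g(u)\to0\\ g(u)>0}}\ \bigcup_{\tilde x\in\mathcal M(u)}\left\{\frac1\alpha\ \middle|\ \alpha\frac{\tilde x-\hat x}{\|\tilde x-\hat x\|}\in\mathcal D\vartheta_i(\tilde x)\right\}, \tag{7}
$$

where Lim sup collects all limits of sequences of elements of the indicated sets.

Theorem 11 of [1] asserts that (7) with $\mathcal D=\partial$ implies (6), and that its validity for all $i\in I_0(\hat x)$ implies (2). We prove the following.

**Theorem 4** *Let Assumption 1 hold, let $(\hat x,\hat y)$ be a relaxed pessimistic solution to (1), and let $i\in I_0(\hat x)$. Then (6) holds in each of the following cases:*

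(i) *$f$ is locally Lipschitz;*

(ii) *condition (7) holds with $\mathcal D=\hat\partial^+$.*

*If (i) holds, or if (ii) holds for all $i\in I_0(\hat x)$, then (2) holds.*

*Proof* We may assume that $\hat x=0$ and $a=0$. Case (i) is immediate from Lemma 2.

In case (ii), consider for $j=1,2,\dots$ the strictly increasing barrier

$$
\psi_j(t):=\frac{jt}{1-jt},\qquad 0\le t<1/j.
$$

The function $\vartheta_i(x)-\psi_j(\|x\|)$ is continuous on $\{x\in\Omega_i\mid\|x\|<1/j\}$ and tends to $-\infty$ as $\|x\|\to1/j$. As $\Omega_i$ is closed, it attains its maximum at some point $x_j$, so that

$$
\vartheta_i(x)-\vartheta_i(x_j)\le\psi_j(\|x\|)-\psi_j(\|x_j\|)\quad\text{whenever }\|x\|<1/j. \tag{8}
$$

If $x_j=0$ for some $j$, then (8) gives $\vartheta_i(x)\le2j\|x\|$ for $\|x\|\le1/(2j)$, which is (6).

Suppose instead that $x_j\ne0$ for all $j$, and put $u_j:=\vartheta_i(x_j)$. By continuity, $u_j\to0$. We read off three facts from (8).

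- Taking $x=0$ gives $u_j>0$.
- Taking $\|x\|<\|x_j\|$ gives $\vartheta_i(x)<u_j$. Hence $x_j\in\mathcal M(u_j)$ and $g(u_j)=\|x_j\|\in(0,1/j)$.
- Differentiating the right-hand side at $x_j$ gives $\alpha_jx_j/\|x_j\|\in\hat\partial^+\vartheta_i(x_j)$, where $\alpha_j:=\psi_j'(\|x_j\|)\ge j$.

Since $1/\alpha_j\to0$, this contradicts (7).

It remains to derive (2). Choose $\eta>0$ with $|\vartheta_i(0)|>\eta$ for all $i\in I(0)\setminus I_0(0)$. By Lemma 2, for $x$ close to $0$ we have $I(x)\subset I(0)$ and $|\vartheta_i(x)|>\eta$ for all $i\in I(x)\setminus I_0(0)$. If also $|\vartheta(x)|\le\eta$, then $\vartheta(x)=\vartheta_i(x)$ for some $i\in I_0(0)$. Now (5) and (6) give

$$
0\le\vartheta(x)\le\Big(\max_{i\in I_0(0)}L_i\Big)\|x\|. \qquad\blacksquare
$$

*Remark 5* Enlarging $\mathcal D$ makes (7) more demanding. Case (ii) therefore also covers the upper limiting subdifferential $-\partial(-\vartheta_i)$. It yields the printed theorem as well whenever $\vartheta_i$ is Fréchet differentiable at the points of $\mathcal M(u)$, $u>a$, since at such points $\hat\partial^+\vartheta_i=\{\nabla\vartheta_i\}\subset\partial\vartheta_i$. Finally, the objective in [1, Example 13] is a polynomial, so case (i) settles that example without computation.

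## 3. Counterexamples

We now show that the printed form of [1, Theorem 11] does not extend to all continuous objectives. This section is not used in the proof of Theorem 4.

*Example 6* Let $n=2$, $m=1$, $C=[0,1]$, $F=0$ and

$$
f(x,y)=\sqrt{\max\{0,\min\{x_1,x_2\}\}}.
$$

Assumption 1 holds, with the single piece $\Xi_1=\mathbb R^2\times[0,1]$ and $\vartheta=\vartheta_1=f(\cdot,0)$. The origin is a relaxed pessimistic solution, with $a=0$ and $I_0(0)=\{1\}$. Since $\vartheta(t,t)=\sqrt t$ for $t\ge0$, both (6) and (2) fail.

For $u>0$, the only point of $\mathcal M(u)$ is $\tilde x=(u^2,u^2)$. Near $(\tilde x,u)$, the epigraph of $\vartheta_1$ is the union of the epigraphs of the smooth functions $\sqrt{x_1}$ and $\sqrt{x_2}$. A Fréchet normal to a union at a point is a Fréchet normal to each member containing that point. Passing to limits, we obtain

$$
\partial\vartheta_1(\tilde x)\subset\left\{\left(\tfrac1{2u},0\right),\left(0,\tfrac1{2u}\right)\right\}.
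$$

Neither vector is a multiple of $\tilde x$. So for $\mathcal D=\partial$ the set in (7) is empty, and the condition holds.

*Remark 7* The error in [1] occurs in the estimate of $\partial g(u)$. The constraint map of the marginal function $g$ is the inverse $\vartheta_i^{-1}$. With $e:=(\tilde x-\hat x)/\|\tilde x-\hat x\|$, the estimate should therefore involve the numbers $y^*$ satisfying

$$
(y^*,-e)\in N_{\operatorname{Gph}\vartheta_i^{-1}}(u,\tilde x),\quad\text{that is,}\quad(-e,y^*)\in N_{\operatorname{Gph}\vartheta_i}(\tilde x,u).
$$

The proof in [1] uses the opposite vector $(e,-y^*)$, which turns upper subgradients into lower ones. If $\alpha>0$ and $\alpha e\in\hat\partial^+\vartheta_i(\tilde x)$, then $y^*=1/\alpha$ satisfies the displayed inclusion. Since the $\alpha_j$ in our proof are positive, that proof also establishes the criterion obtained by restoring the sign.

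In Example 6, the bound $\vartheta_1(x)\le\sqrt{(x_1+x_2)/2}$ holds near $\tilde x$, with equality at $\tilde x$. It gives such an upper subgradient with $1/\alpha=2\sqrt2\,u\to0$. The corrected condition thus fails, as it must.

The printed theorem can fail even when $f$ is Fréchet differentiable everywhere.

*Example 8* Let $n=2$, $C=[0,1]^4$ and

$$
F(x,y)=(0,\ y_3+y_4,\ x_1-y_2,\ x_2-y_2),\qquad f(x,y)=\frac{y_1^2y_2^2}{y_1^8+y_2^2},
$$

with $f=0$ when $y_1=y_2=0$. The linear part of $F(x,\cdot)$ is skew-symmetric, so this map is monotone. The objective is smooth where $(y_1,y_2)\ne0$, and it is differentiable at the remaining points because $0\le f\le y_1^2$.

If $y\in S(0)$ had $y_2>0$, the third component of (3) would force $y_3=1$, and the second would then force $y_2=0$. Hence $\vartheta(0)=0=\min\vartheta$, and we may take $\hat x=0$ and $a=0$. The polyhedron

$$
\Xi_1=\{(x,y)\mid y\in C,\ y_3=y_4=0,\ y_2\le x_1,\ y_2\le x_2\}
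$$

lies in $\operatorname{Gph}S$, so it can be taken as one of the pieces.

For $y_2>0$, the substitution $y_1^2=r\sqrt{y_2}$ gives $f=\sqrt{y_2}\,r/(1+r^4)$. The factor $r/(1+r^4)$ attains its maximum $c>0$ at the admissible value $r=3^{-1/4}$. Consequently,

$$
\vartheta_1(x)=c\sqrt{\min\{x_1,x_2,1\}}\quad\text{on }\Omega_1=\mathbb R^2_+.
$$

As in Example 6, condition (7) holds with $\mathcal D=\partial$, while (6) fails.

## 4. Conclusion

For the polyhedral MPECs of Assumption 1, estimate (2) holds at every relaxed pessimistic solution as soon as the objective is locally Lipschitz. A subdifferential test is needed only for other continuous objectives. There the test printed in [1] can fail, whereas its counterpart with upper Fréchet subgradients is valid. The proofs use only elimination of variables, compactness and differentiation of an explicit barrier.

## Appendix

The optimality condition [1, Theorem 2] is derived there from [8, Proposition 5.2] and [9, Theorem 2]. Writing out only the parts of those results that are needed gives a direct proof. Assumption 1 is not imposed here. Recall that $x^*\in\hat D^*S(x,y)(y^*)$ means $(x^*,-y^*)\in\hat N_{\operatorname{Gph}S}(x,y)$.

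**Theorem 9** ([1, Theorem 2]) *Let $\hat x$ be a local minimizer of $\vartheta$ over $\omega$ with $\vartheta(\hat x)=f(\hat x,\hat y)$, and let $f$ be Fréchet differentiable at $(\hat x,\hat y)$. Suppose that there is $L\ge0$ such that every $x\in\operatorname{dom}S$ close to $\hat x$ admits $\sigma(x)\in S(x)$ with $f(x,\sigma(x))=\vartheta(x)$ and $\|\sigma(x)-\hat y\|\le L\|x-\hat x\|$. Then*

$$
-\nabla_xf(\hat x,\hat y)+\hat D^*S(\hat x,\hat y)(-\nabla_yf(\hat x,\hat y))\subset\hat N_\omega(\hat x).
$$

*Proof* All gradients are taken at $(\hat x,\hat y)$. Let $(x^*,\nabla_yf)\in\hat N_{\operatorname{Gph}S}(\hat x,\hat y)$. For $x\in\omega$ close to $\hat x$, we have $\vartheta(x)\ge\vartheta(\hat x)>-\infty$, so $\sigma(x)$ is defined. Using the bound on $\sigma$ in both remainders, we get

$$
\begin{aligned}
0\le f(x,\sigma(x))-f(\hat x,\hat y)&=\langle\nabla_xf,x-\hat x\rangle+\langle\nabla_yf,\sigma(x)-\hat y\rangle+o(\|x-\hat x\|)\\
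&\le\langle\nabla_xf-x^*,x-\hat x\rangle+o(\|x-\hat x\|).
\end{aligned}
$$

Hence $x^*-\nabla_xf\in\hat N_\omega(\hat x)$. ∎
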